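# Assigning Equations to Machines in Distributed Linear Solvers: Nearly Tight Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of a projection-based distributed linear solver, such as Accelerated Projection-Based Consensus (APC) or the block Cimmino method, is set by a condition number $\kappa$ that depends on how the equations are divided among the machines. We determine how well the best division can be approximated in polynomial time. Suppose the equations are linearly independent, each machine holds at most $p$ of them, and the best partition has condition number $\kappa^*$. We give a deterministic polynomial-time algorithm that finds a partition with $\kappa\le(p\kappa^*)^{O(\log p\,(\log\log p)^4)}$. This bound does not depend on the size or the conditioning of the system. We also show that the exponent is optimal up to powers of $\log\log p$. Already for two machines, no constant exponent is achievable unless $\mathrm P=\mathrm{NP}$, and no exponent $o(\log p/\log\log p)$ is achievable unless $\mathrm{NP}\subseteq\mathrm{DTIME}(s^{O(\log\log s)})$. The algorithm rests on a new structure theorem: if every two subspaces in a family can be separated by a bounded operator, then the whole family is well-conditioned up to a quasi-polynomial loss. The same bounds hold for choosing a block Jacobi preconditioner and for block-diagonalizing a nonsymmetric matrix by a well-conditioned similarity.

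**Key words.** distributed algorithms, block projection methods, condition numbers, approximation algorithms

**MSC codes.** 68W15, 65F10, 68W25, 68Q17

## 1. Introduction

When a linear system is too large for one processor, its equations are divided among several machines. In projection-based solvers such as APC [2] and the block Cimmino method, each machine repeatedly projects a shared estimate onto its own solution set. Moving a single equation to another machine can change the number of iterations by an arbitrarily large factor.

Velasevic, Parasnis, Brinton, and Azizan [20] explained this sensitivity through *angular heterogeneity*, the smallest angle between the row spaces of two machines. Their bounds apply to a given partition. They suggest choosing the partition to make this angle large, and they leave the resulting combinatorial problem open. The same problem arises in choosing the blocks of a block Jacobi preconditioner and in clustering the eigenvalues of a nonsymmetric matrix.

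Earlier work on it consists of (a) partitioning heuristics and (b) theoretical analyses. The first category includes the strategies of Drummond et al. [8] and of Torun, Manguoglu, and Aykanat [18], which keep strongly correlated rows together. It also includes the spectral method of Vecharynski, Saad, and Sosonkina [19] and the clustering algorithm of Bavely and Stewart [3]. These methods do not come with a guarantee relative to the best partition.

In the second category, Demmel [7] showed that orthonormal bases are nearly optimal once the blocks are fixed. The work closest to ours is that of Gu [10], who proved that finding the best-conditioned block-diagonalizing similarity is NP-hard, even within a factor polynomial in the dimension.

These results leave open whether any meaningful guarantee is possible. To our knowledge, no efficient method was known whose output is bounded by any function of the optimum and the machine capacity alone. We give such a method and show that its guarantee is nearly the best possible.

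### 1.1. Summary of Contributions

1. ***A Geometric Notion of Separability.*** We introduce a convex test for whether two groups of equations may be placed on different machines. If all pairs of groups pass the test, the entire partition is well-conditioned up to a quasi-polynomial loss (Theorem 4.1).
2. ***An Approximation Algorithm.*** Merging the pairs that fail the test produces one partition that refines every good partition. This yields an approximation with exponent $(\log p)^{1+o(1)}$ (Theorem 4.2 and Corollary 4.3).
3. ***Nearly Matching Hardness.*** An exponent $(\log p)^{1-o(1)}$ is necessary under a standard complexity assumption. For two equally loaded machines, it is also NP-hard to tell whether the best angular heterogeneity is close to $\pi/2$ or close to $0$ (Theorem 4.4 and Corollary 4.5).
4. ***Illustrative Examples.*** We show where the logarithmic exponent comes from, and that minimizing inner products across machines can be arbitrarily far from optimal.

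*Notation:* We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are listed in decreasing order. For a matrix, $\kappa$ is the ratio of its largest to its smallest nonzero singular value. The principal submatrix of $B$ on an index set $W$ is $B_W$. Logarithms are natural, and $c,C,C_1,\dots$ are positive absolute constants. We set
$$\ell(p):=\log p\,(\log\log p)^4\quad(p\ge16),\qquad \ell(p):=\ell(16)\quad(p<16).$$

## 2. Problem Formulation

### 2.1. The Setup

Consider $Ax=b$ with $A\in\mathbb R^{N\times n}$. As in the original formulation of APC, the rows $a_1,\dots,a_N$ are linearly independent. Let $\mathcal R$ be their span and let $G=AA^\top$. In algorithmic statements, $A$ is rational and running time is measured in its bit length.

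A partition $\mathcal P$ of $[N]$ assigns each block $T\in\mathcal P$ to one machine. Let $\tilde P_T$ be the orthogonal projector onto the local data space $\mathcal R_T=\operatorname{span}\{a_k:k\in T\}$. Define
$$S=\sum_{T\in\mathcal P}\tilde P_T,\qquad \kappa(\mathcal P):=\kappa(S).$$
The optimal convergence rates of APC and the block Cimmino method are [2, 20]
$$\rho_{\rm APC}=1-\frac{2}{\sqrt{\kappa(\mathcal P)}+1},\qquad \rho_{\rm BC}=1-\frac{2}{\kappa(\mathcal P)+1}.$$
For two machines with angular heterogeneity $\theta_{\rm H}$, we have $\kappa(\mathcal P)=\cot^2(\theta_{\rm H}/2)$.

### 2.2. The Assignment Problem

We seek to minimize $\kappa(\mathcal P)$ under one of two constraints.

- **Capacity.** Every block has at most $p$ equations.
- **Prescribed loads.** There is a fixed number $m$ of blocks, of given sizes $p_1,\dots,p_m$. In this case $p:=\max_i p_i$.

In both cases we assume $p\ge2$ and write $\kappa^*$ for the minimum.

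## 3. A Geometric Notion of Separability

**Definition 3.1 (Block Multipliers).** Let $Q_T$ be the linear map on $\mathcal R$ that fixes $a_k$ for $k\in T$ and annihilates the other rows. For $f\in\mathbb R^{\mathcal P}$, put
$$Q(f)=\sum_{T\in\mathcal P}f_TQ_T,\qquad M(\mathcal P)=\max_{\|f\|_\infty\le1}\|Q(f)\|.$$

The following estimates are standard (compare [7]).

**Lemma 3.2.** *The number $\kappa(\mathcal P)$ is the ratio of the maximum to the minimum of $\sum_T\|Q_Ty\|^2$ over unit vectors $y\in\mathcal R$. With $M=M(\mathcal P)$,*
$$M^{-2}\|y\|^2\le\sum_T\|Q_Ty\|^2\le M^2\|y\|^2,\qquad M^2\le\kappa(\mathcal P)\le M^4. \tag{3.1}$$

*Proof.* Concatenate orthonormal bases of the spaces $\mathcal R_T$ into a matrix $V$, so that $S=VV^\top$. If $y=Vz$, then $\sum_T\|Q_Ty\|^2=\|z\|^2$, which proves the first claim. Next, $Q(f)V=VF$ for a diagonal matrix $F$ of norm $\|f\|_\infty$. Hence $M\le\kappa(V)=\sqrt{\kappa(\mathcal P)}$.

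For uniformly random signs $\sigma$, we have $\sum_T\|Q_Ty\|^2=\mathbb E\|Q(\sigma)y\|^2$. Each $Q(\sigma)$ is its own inverse, so $M^{-1}\|y\|\le\|Q(\sigma)y\|\le M\|y\|$. The remaining bounds follow. ∎

**Definition 3.3 (Separation).** For $K\ge1$ and distinct $T,T'\in\mathcal P$, let
$$\operatorname{sep}_K(T,T')=\max\{f_T-f_{T'}:\ \|f\|_\infty\le1,\ \|Q(f)\|\le K\}.$$
We call $\mathcal P$ *$K$-separated* if $\operatorname{sep}_K(T,T')\ge1$ for all such pairs.

Unlike the angle between $\mathcal R_T$ and $\mathcal R_{T'}$, this quantity takes all the other equations into account.

### 3.1. Computability of the Separation

Let $F$ be the $N\times N$ diagonal matrix with $F_{kk}=f_T$ for $k\in T$. Then
$$\|Q(f)\|\le K\iff FGF\preceq K^2G\iff\begin{bmatrix}KG&FG\\ GF&KG\end{bmatrix}\succeq0.$$
Thus $\operatorname{sep}_K$ is the value of a semidefinite program. Its feasible set lies in the unit cube and contains every $f$ with $\|f\|_\infty\le\kappa(G)^{-1/2}$. Since $\log\kappa(G)$ is polynomial in the input length, the ellipsoid method [9] computes the value within $1/4$ in polynomial time.

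> **Algorithm 1: Merging inseparable equations**
>
> **Input:** $A$ and a rational $K\ge3$.
> 1. Let $\mathcal P$ be the partition into singletons.
> 2. For every pair of blocks, compute $\operatorname{sep}_K$ within $1/4$.
> 3. If some computed value is below $3/2$, merge one such pair and return to line 2.
> 4. Output $\mathcal P_K:=\mathcal P$.

There are fewer than $N$ merges, so the algorithm runs in polynomial time. Its output is $K$-separated.

## 4. Main Results

Our first result shows that pairwise separation controls the whole partition.

**Theorem 4.1 (Separation Implies Conditioning).** *Let $K\ge3$. Every $K$-separated partition $\mathcal P$ of at most $p$ linearly independent vectors satisfies*
$$M(\mathcal P)\le(pK)^{C\ell(p)}.$$

We outline the argument here and give the full proof in Appendix A.1.

1. For a Gram matrix that nearly commutes with a separating function, we show that each vector is nearly orthogonal to the span of the vectors with much smaller function values.
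2. We split recursively at well-chosen thresholds to obtain an entropy inequality for such matrices.
3. We apply this inequality to repeated square roots, and deduce that most eigenvalues are at least $e^{-O(\ell(p))}$.
4. We use these eigenvalues to construct multipliers of controlled norm with prescribed values.
5. We bound $M(\mathcal P)$ by duality.

When the separating functions take only the values $\pm1$, a bound of this type follows from a halving argument, as in the partial identification method of Wigderson and Yehudayoff [21]. Finding such functions is the hard combinatorial problem itself. The semidefinite program supplies only real-valued functions, to which halving does not apply.

**Theorem 4.2.** *Suppose a partition $\mathcal P^*$ has blocks of size at most $p$ and $\kappa(\mathcal P^*)\le K^2$. Then $\mathcal P_K$ refines $\mathcal P^*$. Moreover, every partition $\mathcal Q$ whose blocks are unions of blocks of $\mathcal P_K$ satisfies $\kappa(\mathcal Q)\le(pK)^{C\ell(p)}$.*

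*Proof.* Suppose the current partition refines $\mathcal P^*$, and let $T,T'$ lie in different blocks of $\mathcal P^*$. Take $f=1$ on the block of $\mathcal P^*$ containing $T$ and $f=-1$ elsewhere. Then $\|Q(f)\|\le M(\mathcal P^*)\le K$. So $\operatorname{sep}_K(T,T')=2$, and the pair is not merged. By induction, $\mathcal P_K$ refines $\mathcal P^*$.

Fix $T^*\in\mathcal P^*$. Every multiplier of $\mathcal P_K$ leaves $\mathcal R_{T^*}$ invariant. The blocks inside $T^*$ therefore form a $K$-separated partition of at most $p$ vectors. Let $M_0$ be the bound in Theorem 4.1. By (3.1),
$$M_0^{-2}\|Q_{T^*}y\|^2\le\sum_{T\in\mathcal P_K,\ T\subseteq T^*}\|Q_Ty\|^2\le M_0^2\|Q_{T^*}y\|^2.$$
Summing over $T^*$ and using Lemma 3.2 gives $\kappa(\mathcal P_K)\le M_0^4K^2$. Finally,
$$\kappa(\mathcal Q)\le M(\mathcal Q)^4\le M(\mathcal P_K)^4\le\kappa(\mathcal P_K)^2.\qquad∎$$

Once $\mathcal P_K$ is known, its blocks may be packed onto machines by size alone.

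**Corollary 4.3 (Approximation).** *Under either constraint of Section 2.2, a deterministic polynomial-time algorithm finds a feasible partition with*
$$\kappa(\mathcal P)\le(p\kappa^*)^{C\ell(p)}.$$
*Under the capacity constraint, it uses fewer than $2N/p+1$ machines.*

*Proof.* Every partition has $M(\mathcal P)\le\sqrt{\kappa(G)}$, so $\kappa^*\le\kappa(G)^2$. Run Algorithm 1 for $K=4,8,16,\dots$ up to $4\kappa(G)$. One of these polynomially many values satisfies $\sqrt{\kappa^*}\le K\le4\sqrt{\kappa^*}$.

For each $K$, try to combine the blocks of $\mathcal P_K$ into a feasible partition. Under the capacity constraint, merge two blocks whenever their total size is at most $p$. At most one block of size at most $p/2$ then remains. Under prescribed loads, use dynamic programming over the at most $(N+1)^m$ load vectors.

For the value of $K$ above, $\mathcal P_K$ refines an optimal partition. The attempt therefore succeeds, and Theorem 4.2 bounds the result. Evaluate $\kappa$ within a factor of $2$ for each feasible candidate and return the best. ∎

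We now turn to lower bounds.

**Theorem 4.4.** *Fix $m\ge2$. Given a 3CNF formula of size $s$, an integer $d\ge2$, and a rational $K>1$, one can construct an invertible triangular $A\in\mathbb Q^{N\times N}$ with the following properties.*

- *If the formula is satisfiable, some partition into $m$ blocks of size $N/m$ has $\kappa(\mathcal P)\le K^2$.*
- *Otherwise, every partition into blocks of size at most $N/m$ has*
$$\kappa(\mathcal P)\ge\max\{K^{2\sqrt d},\,(K/2)^{2d}\}.\tag{4.1}$$

*The size $N$ does not depend on $K$, and $4\le N\le m\,s^{C\log d}d^{Cd}$. The running time is polynomial in this upper bound and the bit length of $K$.*

The proof, in Appendix A.2, has four steps.

1. We analyze a system indexed by a Boolean cube. Splitting it along a coordinate is cheap, while splitting it along a function of full degree is expensive.
2. We assemble many such cubes according to a Label Cover instance.
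3. We turn a satisfying labeling into a good partition.
4. We decode any good partition into a labeling.

**Corollary 4.5 (Hardness).** *Fix $m\ge2$, and consider either equal loads $N/m$ or capacity $p=N/m$.*

1. *For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $\kappa^*\le1+\varepsilon$ from $\kappa^*\ge1/\varepsilon$.*
2. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees $\kappa(\mathcal P)\le(N\kappa^*)^\alpha$ for a constant $\alpha$.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(s^{O(\log\log s)})$, no polynomial-time algorithm guarantees this with $\alpha=c\log N/\log\log N$. Under the same assumption, none distinguishes $\kappa^*\le16$ from $\kappa^*\ge N^{c/\log\log N}$.*

*Proof.* For part 1, take $K^2\le1+\varepsilon$ and a large constant $d$.

For the other parts, take $K=N$. On a satisfiable formula, the algorithm returns a partition with $\kappa\le N^{3\alpha}$. On an unsatisfiable one, every feasible partition has $\kappa\ge N^d$. The algorithm thus decides satisfiability whenever $d\ge3\alpha+1$. A constant $d$ proves part 2.

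For part 3, let $d=\lceil\log s\rceil$ with $s$ large. The reduction takes time $s^{O(\log\log s)}$ and has $\log N=O(d\log d)$. Hence $d=\Omega(\log N/\log\log N)$. Taking $K=4$ instead gives the last assertion. ∎

Table 1 summarizes the two bounds.

**Table 1.** *The exponent $\alpha$ in the guarantee $\kappa(\mathcal P)\le(p\kappa^*)^\alpha$.*

| Exponent | Status in polynomial time |
|---|---|
| $O(\log p\,(\log\log p)^4)$ | Achievable |
| $c\log p/\log\log p$ | Impossible unless $\mathrm{NP}\subseteq\mathrm{DTIME}(s^{O(\log\log s)})$ |
| Any constant | Impossible unless $\mathrm P=\mathrm{NP}$ |

### 4.1. Block Jacobi Preconditioning and Block Diagonalization

Let $D$ be the block-diagonal part of $G$ determined by $\mathcal P$. Since $S=A^\top D^{-1}A$, we have $\kappa(\mathcal P)=\kappa(D^{-1/2}GD^{-1/2})$. Algorithm 1 uses only $G$. Both corollaries therefore apply to choosing the block Jacobi preconditioner of any rational positive definite matrix.

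They also apply to block diagonalization, the problem of [3, 10], when the block size is bounded.

**Corollary 4.6.** *Let $Y$ be a rational triangular $N\times N$ matrix with distinct eigenvalues. Let $\tau_p$ be the infimum of $\kappa(X)$ over real $X$ for which $X^{-1}YX$ is block diagonal with blocks of order at most $p$. Such an $X$ with $\kappa(X)\le(p\tau_p)^{C\ell(p)}$ can be found in polynomial time. For $p=N/2$, the exponent cannot be reduced to $c\log p/\log\log p$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(s^{O(\log\log s)})$.*

*Proof.* Let the rows of $A$ be eigenvectors of $Y$. The block columns of an admissible $X$ span invariant subspaces, so they determine a partition $\mathcal P$ of the eigenvectors. Every multiplier has the form $XFX^{-1}$, which gives $M(\mathcal P)\le\kappa(X)$. Conversely, given $\mathcal P$, rational orthogonal bases of the spaces $\mathcal R_T$ with norms in $[1,2]$ give $\kappa(X)\le2\sqrt{\kappa(\mathcal P)}$. Hence
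$$(\kappa^*)^{1/4}\le\tau_p\le2\sqrt{\kappa^*}.$$
The algorithm now follows from Corollary 4.3. For hardness, use $Y=A^\top\operatorname{diag}(1,\dots,N)A^{-\top}$ with $A$ from Theorem 4.4. ∎

## 5. Illustrative Examples

**Example 1 (The Cube).** For $K>1$, define the unit vectors
$$\psi_0=(1,0),\qquad \psi_1=\Big(\frac{K^2-1}{K^2+1},\frac{2K}{K^2+1}\Big).$$
Take as rows the $N=2^k$ vectors $\psi_x=\psi_{x_1}\otimes\dots\otimes\psi_{x_k}$, for $x\in\{0,1\}^k$. Splitting along one coordinate gives a matrix $S$ with eigenvalues $1\pm\psi_0^\top\psi_1$, so $\kappa=K^2$.

The only partition that refines all $k$ such splits is the partition into singletons. Its condition number is $\kappa(G)=(K^2)^{\log_2N}$. A logarithmic exponent in Theorem 4.2 is therefore necessary without any complexity assumption.

**Example 2 (Misleading Inner Products).** Let $p\ge6$ be even, let $\Pi=I-\frac1p\mathbf 1\mathbf 1^\top\in\mathbb R^{p\times p}$, and consider two machines of load $p$ with
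$$G=\begin{bmatrix}\Pi&\Pi/2\\ \Pi/2&\Pi\end{bmatrix}+\delta I.$$
The partition into the two displayed halves has $\kappa\le3$. Any other balanced partition splits a half. The sum of the rows of that half has squared norm $\delta p$, while the sum over a nonempty proper subset has squared norm at least $1/2$. Such a partition has $\kappa\ge1/(2\delta p)$.

The total absolute inner product across machines is $p-1$ for the good partition. It is only $3p/4$ for a balanced partition that keeps rows $k$ and $k+p$ together for all $k$. Minimizing this total therefore gives an unbounded condition number as $\delta\to0$. By contrast, the guarantee of Corollary 4.3 does not depend on $\delta$, so our algorithm returns the optimal partition for all small $\delta$.

## 6. Conclusion and Future Directions

Under a standard complexity assumption, the best polynomial-time guarantee of the form $(p\kappa^*)^\alpha$ for assigning equations to machines has $\alpha=(\log p)^{1\pm o(1)}$. Repeatedly applying one convex test achieves it.

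Several questions remain. The two exponents differ by a factor of order $(\log\log p)^5$. When $\kappa^*$ is a constant, the best achievable condition number is only located between $p^{c/\log\log p}$ and $p^{O(\ell(p))}$. Our results do not cover linearly dependent rows. Finally, Algorithm 1 costs more than solving a single system directly, so practical use would require a cheaper separation test.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998).

[2] N. Azizan-Ruhi, F. Lahouti, A. S. Avestimehr, and B. Hassibi, *Distributed solution of large-scale linear systems via accelerated projection-based consensus*, IEEE Trans. Signal Process., 67 (2019).

[3] C. A. Bavely and G. W. Stewart, *An algorithm for computing reducing subspaces by block diagonalization*, SIAM J. Numer. Anal., 16 (1979).

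[4] M. Bellare, O. Goldreich, and M. Sudan, *Free bits, PCPs, and nonapproximability: Towards tight results*, SIAM J. Comput., 27 (1998).

[5] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[6] M. Crouzeix and C. Palencia, *The numerical range is a $(1+\sqrt2)$-spectral set*, SIAM J. Matrix Anal. Appl., 38 (2017).

[7] J. Demmel, *The condition number of equivalence transformations that block diagonalize matrix pencils*, SIAM J. Numer. Anal., 20 (1983).

[8] L. A. Drummond, I. S. Duff, R. Guivarch, D. Ruiz, and M. Zenadi, *Partitioning strategies for the block Cimmino algorithm*, J. Engrg. Math., 93 (2015).

[9] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[10] M. Gu, *Finding well-conditioned similarities to block-diagonalize nonsymmetric matrices is NP-hard*, J. Complexity, 11 (1995).

[11] F. Hansen, *An operator inequality*, Math. Ann., 246 (1980).

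[12] A. S. Holevo, *Bounds for the quantity of information transmitted by a quantum communication channel*, Probl. Inf. Transm., 9 (1973).

[13] H. Huang, *Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture*, Ann. of Math., 190 (2019).

[14] P. Indyk, *On approximate nearest neighbors under $\ell_\infty$ norm*, J. Comput. System Sci., 63 (2001).

[15] N. Nisan and M. Szegedy, *On the degree of Boolean functions as real polynomials*, Comput. Complexity, 4 (1994).

[16] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998).

[17] P. D. Seymour, *Packing directed circuits fractionally*, Combinatorica, 15 (1995).

[18] F. S. Torun, M. Manguoglu, and C. Aykanat, *A novel partitioning method for accelerating the block Cimmino algorithm*, arXiv:1710.07769.

[19] E. Vecharynski, Y. Saad, and M. Sosonkina, *Graph partitioning using matrix values for preconditioning symmetric positive definite systems*, arXiv:1110.5709.

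[20] B. Velasevic, R. Parasnis, C. G. Brinton, and N. Azizan, *Distributed linear solvers and data heterogeneity*, arXiv:2304.10640.

[21] A. Wigderson and A. Yehudayoff, *Population recovery and partial identification*, Mach. Learn., 102 (2016).

## Appendix A. Proofs

### A.1. Proof of Theorem 4.1

Since $K\ge3$, we may assume that $p$ exceeds a large absolute constant, at the cost of enlarging $C$. Write $\ell=\ell(p)$. We use the following published results.

- **Operator monotonicity** [5, 11]. If $0\preceq B\preceq B'$ and $0<\beta\le1$, then $B^\beta\preceq B'^\beta$. If also $B\succ0$, then $\log B\preceq\log B'$. If $\|F\|\le1$, then $F^\top B^\beta F\preceq(F^\top BF)^\beta$.
- **Crouzeix–Palencia** [6]. For a complex square matrix $X$ and an entire function $\varphi$, the norm $\|\varphi(X)\|$ is at most $1+\sqrt2$ times the maximum of $|\varphi|$ on the numerical range of $X$.
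- **Holevo's bound** [12]. Let $\rho_L$ be a density matrix indexed by a finite random variable $L$, and let $(e_j)$ be an orthonormal basis. If $\mathbb P(J=j\mid L)=e_j^\top\rho_Le_j$, then $I(L;J)\le H(\mathbb E\rho_L)-\mathbb EH(\rho_L)$, where $H(\rho)=-\operatorname{tr}\rho\log\rho$.

Call a real positive definite matrix $B$, indexed by a set $W$, *$\varepsilon$-stable* if the following holds. For all distinct $u,v\in W$, there is $f\in[-1,1]^W$ with $f_u-f_v\ge1$ such that $F=\operatorname{diag}(f)$ satisfies
$$e^{\mathrm itF}Be^{-\mathrm itF}\preceq e^{\varepsilon|t|}B\qquad\text{for all }t\in\mathbb R.\tag{A.1}$$
This property passes to principal submatrices, to $B^{-1}$, to $DBD$ for positive diagonal $D$, and to $B+\delta I$ for $\delta>0$. By operator monotonicity, $B^{1/2}$ is $(\varepsilon/2)$-stable.

#### Step 1

**Lemma A.1.** *Let $B\succeq I/p$ be the Gram matrix of unit vectors $\psi_1,\dots,\psi_w\in\mathbb R^w$, where $w\le p$. Let $f\in[-1,1]^w$ satisfy (A.1) with $\varepsilon\ge1/p$, and put $\gamma=10\varepsilon\log(3\log p)$. Then, for every $u$ and every $d>0$, the orthogonal projection of $\psi_u$ onto $\operatorname{span}\{\psi_v:f_v\le f_u-d\}$ has norm at most $\gamma/d$.*

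*Proof.* We may assume $\gamma\le d\le2$. Let $\Psi$ have columns $\psi_v$, and let $X=\Psi F\Psi^{-1}$. Differentiating (A.1) on either side of $t=0$ gives $\pm\mathrm i(FB-BF)\preceq\varepsilon B$. Since $\Psi^\top(X^\top-X)\Psi=FB-BF$, it follows that $\|X-X^\top\|\le\varepsilon$. Write $X=Y+Z$ with $Y$ symmetric and $Z$ antisymmetric, so that $\|Z\|\le\varepsilon/2$.

Put $\Lambda=\log(3\log p)$, $\sigma=d/\Lambda$, and
$$\varphi(z)=\exp\big(-e^{(f_u-z)/\sigma}\big).$$
Then $|\varphi|\le1$ on the strip $|\operatorname{Im}z|\le\sigma$. Also $\varphi(f_u)=1/e$, and $0\le\varphi(z)\le p^{-3}$ for real $z\le f_u-d$.

Let $r=2\sigma/\varepsilon\ge1$. For complex $\zeta$ with $|\zeta|\le r$, the numerical range of $Y+\zeta Z$ lies in the strip. The entire function $\zeta\mapsto\varphi(Y+\zeta Z)-\varphi(Y-\zeta Z)$ therefore has norm at most $5$ on this disc, and it vanishes at $0$. The Schwarz lemma at $\zeta=1$ gives
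$$\|\varphi(X)-\varphi(X)^\top\|\le5/r=2.5\,\varepsilon\Lambda/d.$$

Let $\xi$ be a unit vector in the given span. Since $\varphi(X)=\Psi\varphi(F)\Psi^{-1}$ and $\kappa(\Psi)\le p$, we have $\|\varphi(X)\xi\|\le p^{-2}$. Using $\varphi(X)\psi_u=\psi_u/e$, we obtain
$$e^{-1}|\psi_u^\top\xi|=|\psi_u^\top\varphi(X)^\top\xi|\le p^{-2}+2.5\,\varepsilon\Lambda/d\le3\varepsilon\Lambda/d.$$
As $3e<10$, the lemma follows. ∎

#### Step 2

For a $w\times w$ positive definite matrix $B$ with unit diagonal, define
$$\mathcal E(B)=\operatorname{tr}(B\log B)=\sum_ih(\lambda_i(B)),\qquad h(x)=x\log x-x+1\ge0.$$

**Lemma A.2.** *If such a matrix $B$ is $\varepsilon$-stable, with $w\le p$ and $\varepsilon\ge(\log p)^{-2}$, then*
$$\mathcal E(B)\le C_1\,\varepsilon\,(\log\log p)^3\,w\log p.$$

The choice of threshold in the proof is in the spirit of Seymour [17] and Indyk [14].

*Proof.* Let $\gamma$ be as in Lemma A.1. We always have $\mathcal E(B)\le w\log w$, so we may assume $\gamma\le1/2$.

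*Regularization.* The matrix $\hat B=(1-1/p)B+I/p$ is $\varepsilon$-stable and has unit diagonal. Passing from $B$ to $\hat B$ moves an eigenvalue $x$ to $x+(1-x)/p$. If $x\le1$, convexity shows that $h$ drops by at most $h(0)-h(1/p)=(1+\log p)/p$. If $x>1$, it drops by at most $x(\log p)/p$. Thus
$$\mathcal E(B)-\mathcal E(\hat B)\le3w(\log p)/p\le3\varepsilon w\log p.$$
We may therefore assume $B\succeq I/p$. All our assumptions now pass to principal submatrices.

*Reduction to one split.* We will show that, for $w\ge2$, there are complementary principal submatrices $B',B''$ of orders $k$ and $w-k$, with $1\le k\le w/2$, such that
$$\mathcal E(B)-\mathcal E(B')-\mathcal E(B'')\le\eta\,k\log(w/k),\qquad\eta=C\varepsilon(\log\log p)^3.\tag{A.2}$$
Since $\mathcal E=0$ for $w=1$, induction then gives $\mathcal E(B)\le\eta\,w\log w$.

Choose $f\in[-1,1]^w$ satisfying (A.1) with $\max f-\min f\ge1$, and order the indices so that $f_1\ge\dots\ge f_w$. Let $k_0=\lfloor w/2\rfloor$. Replacing $f$ by $-f$ and reversing the order if necessary, we may assume
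$$f_1-f_{k_0+1}\ge1/2.$$
Let $\Delta_k$ be the left side of (A.2) for the split into $[k]$ and its complement.

*A measurement.* Write $B$ as the Gram matrix of $\psi_1,\dots,\psi_w\in\mathbb R^w$. Choose an orthonormal basis with $\operatorname{span}(e_j,\dots,e_w)=\operatorname{span}(\psi_j,\dots,\psi_w)$ for every $j$. Let $U$ be uniform on $[w]$, and let $\mathbb P(J=j\mid U=u)=(e_j^\top\psi_u)^2$. Then $J\ge U$ almost surely. By Lemma A.1, for $u\le j<w$,
$$\mathbb P(J>j\mid U=u)\le\omega(f_u-f_{j+1}),\qquad\omega(d):=\min\{1,\gamma^2/d^2\},\tag{A.3}$$
where $\omega(0)=1$.

Let $L=\mathbf 1\{U\le k\}$ and $\rho_L=\mathbb E[\psi_U\psi_U^\top\mid L]$. Then $H(\mathbb E\rho_L)=\log w-\mathcal E(B)/w$, and the analogous identities hold for $\rho_1$ and $\rho_0$. Hence
$$H(\mathbb E\rho_L)-\mathbb EH(\rho_L)=H(L)-\Delta_k/w.$$
Holevo's bound now gives $\Delta_k\le w\,H(L\mid J)$.

Conditional entropy is at most the expected logarithmic loss of any predictor. Given $J=j$, predict $L=1$ with probability $1$ if $j\le k$, and with probability $\gamma(k/j)^2$ otherwise.

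- If $U=u>k$, then $J\ge u$, so the loss is at most $2\gamma(k/u)^2$. These bounds sum to at most $2\gamma k$.
- If $U\le k$, the loss is $\mathbf 1\{J>k\}\big(\log(1/\gamma)+2\log(J/k)\big)$. Here $\log(J/k)\le\sum_{j=k}^{J-1}1/j$.

Together with (A.3), this yields
$$\Delta_k\le2\gamma k+\log\frac1\gamma\sum_{u\le k}\omega(f_u-f_{k+1})+2\sum_{u\le k}\sum_{j=k}^{w-1}\frac{\omega(f_u-f_{j+1})}{j}.$$

*Choosing the threshold.* Put $g(j)=j\log(ew/j)$. On $[1,w]$, the function $g(j)$ is increasing and $g(j)/j$ is decreasing. Thus, for every $\tau\in(f_{k+1},f_k)$,
$$\frac{\Delta_k}{g(k)}\le2\gamma+\log\frac1\gamma\sum_{u=1}^w\frac{\omega(f_u-\tau)}{g(u)}+2\sum_{j=1}^{w-1}\frac{\omega(\tau-f_{j+1})}{g(j)}.$$
We have $\int_{\mathbb R}\omega=4\gamma$ and $\sum_{j\le w}1/g(j)\le1+\log\log(ew)$. Average over $\tau\in(f_{k_0+1},f_1)$, an interval of length at least $1/2$. This gives some $k\le k_0$ with
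$$\frac{\Delta_k}{g(k)}\le2\gamma+8\gamma\Big(2+\log\frac1\gamma\Big)\big(1+\log\log(ew)\big)=O\big(\varepsilon(\log\log p)^3\big).$$
The last estimate uses $\gamma\ge(\log p)^{-2}$. Since $g(k)\le3k\log(w/k)$ for $k\le w/2$, we obtain (A.2). ∎

#### Step 3

**Lemma A.3.** *If $B$ is $6$-stable, has unit diagonal, and has order $w\le p$, then at least $0.8w$ of its eigenvalues are at least $e^{-C_2\ell}$.*

*Proof.* Let $B_0=B$ and $B_{k+1}=D_kB_k^{1/2}D_k$, where the positive diagonal matrix $D_k$ restores the unit diagonal. Then $B_k$ is $(6\cdot2^{-k})$-stable. Also $D_k\succeq I$, because $(B_k^{1/2})_{uu}\le1$.

Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $B_k$. For each $u$, the weights $\lambda_iv_i(u)^2$ sum to one. Jensen's inequality gives
$$(B_k^{1/2})_{uu}=\sum_i\lambda_iv_i(u)^2\lambda_i^{-1/2}\ge\exp\big(-\tfrac12(B_k\log B_k)_{uu}\big).$$
Hence $\log\det D_k^2\le\mathcal E(B_k)/2$.

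Put $j=\lceil0.9w\rceil$ and $\Phi(B)=-\sum_{i\le j}\log\lambda_i(B)$. The product of the $j$ largest singular values is submultiplicative [5]. As $D_k\succeq I$, we get
$$\prod_{i\le j}\lambda_i(B_{k+1})\le\det(D_k)^2\prod_{i\le j}\lambda_i(B_k)^{1/2},$$
and therefore
$$\Phi(B_k)\le2\Phi(B_{k+1})+\mathcal E(B_k).\tag{A.4}$$

Let $L_0=6C_1(\log\log p)^3\log p$, and let $k^*$ be the least integer with $2^{k^*}\ge100L_0$. Since $p$ is large, $6\cdot2^{-k^*}\ge(\log p)^{-2}$. Lemma A.2 thus gives $\mathcal E(B_k)\le2^{-k}L_0w$ for all $k\le k^*$.

In particular, $\mathcal E(B_{k^*})\le w/100$. Since $h(x)>1/10$ for $x\le1/2$, at least $j$ eigenvalues of $B_{k^*}$ exceed $1/2$. So $\Phi(B_{k^*})\le w$. Iterating (A.4) and using $k^*=O(\log\log p)$ gives
$$\Phi(B)\le2^{k^*}w+k^*L_0w=O(\ell w).$$

Finally, let $i_0=\lceil0.8w\rceil$ and suppose $\lambda_{i_0}(B)<1$. We have $j-i_0+1\ge0.1w$ and $\sum_{i<i_0}\log\lambda_i(B)\le\operatorname{tr}B=w$. Hence
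$$\Phi(B)\ge0.1w\log(1/\lambda_{i_0}(B))-w,$$
which proves the lemma. ∎

#### Step 4

We return to the $K$-separated partition $\mathcal P$ and use its blocks as indices. Define a symmetric matrix $\Gamma$ by
$$f^\top\Gamma f=\|Q(f)\|_F^2.$$
The eigenvalues of $Q(f)$ are the numbers $f_T$, each repeated $|T|$ times. Schur's inequality therefore gives $\Gamma\succeq I$. Moreover, $\mathbf 1^\top\Gamma\mathbf 1=\dim\mathcal R\le p$, so Cauchy–Schwarz gives $(\Gamma^{-1})_{TT}\ge1/p$.

Let $\|f\|_\infty\le1$ and $\|Q(f)\|\le K$, and put $F=\operatorname{diag}(f)$. Since $Q(Fg)=Q(f)Q(g)$ for all $g$, we have $F\Gamma F\preceq K^2\Gamma$. With $\beta=1/\log K$,
$$F\Gamma^\beta F\preceq(F\Gamma F)^\beta\preceq e^2\Gamma^\beta.$$
In the norm defined by $\Gamma^\beta$, the operator $F$ thus has norm at most $e$, and $e^{\mathrm itF}$ has norm at most $e^{e|t|}$. Because $\mathcal P$ is $K$-separated and $2e<6$, the matrix $\Gamma^\beta$ is $6$-stable. So is
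$$B:=\Gamma^{-\beta},\qquad\text{which satisfies}\quad\Gamma^{-1}\preceq B\preceq I.$$

Put $\delta=e^{-C_2\ell}/(2p)$.

**Lemma A.4.** *For every nonempty $W\subseteq\mathcal P$, there is a subspace $V_W\subseteq\mathbb R^W$ of dimension at least $0.8|W|$ such that each unit vector in $V_W$ extends to some $f\in\mathbb R^{\mathcal P}$ with*
$$\|f\|\le\delta^{-1},\qquad\|Q(f)\|^2\le\delta^{-2-\log K}.$$

*Proof.* The diagonal entries of $B_W$ are at least $1/p$. Applying Lemma A.3 to its rescaling with unit diagonal, we find that at least $0.8|W|$ eigenvalues of $B_W$ are at least $2\delta$.

Obtain $\tilde B$ from $B$ by replacing all eigenvalues below $\delta$ with zero. Then $\tilde B_W\succeq B_W-\delta I$. Let $V_W$ be the span of the eigenvectors of $\tilde B_W$ with eigenvalue at least $\delta$. It has the required dimension.

A unit vector in $V_W$ equals $\tilde B_Wy$ for some $y$ with $\|y\|\le1/\delta$. Extend $y$ by zeros and let $f=\tilde By$. Then $f$ extends the given vector, and $\|f\|\le1/\delta$. Moreover, $f$ lies in the span of the eigenvectors of $\Gamma$ with eigenvalue at most $\delta^{-1/\beta}$. Hence
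$$\|Q(f)\|^2\le f^\top\Gamma f\le\delta^{-2-\log K}.\qquad∎$$

#### Step 5

Choose unit vectors $y,z\in\mathcal R$ and $f^*\in[-1,1]^{\mathcal P}$ with $y^\top Q(f^*)z=M(\mathcal P)$. Put $\mu_T=y^\top Q_Tz$, so that $M(\mathcal P)\le p\|\mu\|_\infty$. For $i\ge0$, define
$$\tau_i=\|\mu\|_\infty(\delta^2/2)^i,\qquad W_i=\{T:|\mu_T|\ge\tau_i\}.$$
These sets are nested and nonempty, and they have at most $p$ elements. Some $i\le5\log p$ therefore satisfies $|W_{i+1}|\le\frac54|W_i|$. Let $W=W_{i+1}$.

There is a set $W'\subseteq W_i$ on which $\mu$ has constant sign, with $|W'|\ge|W_i|/2\ge0.4|W|$. Since $\dim V_W+|W'|>|W|$, some unit vector in $V_W$ is supported on $W'$. Let $f$ be its extension from Lemma A.4. Then $f$ vanishes on $W\setminus W'$, and $|\mu_T|<\tau_{i+1}$ outside $W$. Consequently,
$$\frac{\tau_i}{2}=\tau_i-\frac{\tau_{i+1}}{\delta^2}\le\Big|\sum_T\mu_Tf_T^2\Big|=|y^\top Q(f)^2z|\le\delta^{-2-\log K}.$$
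It follows that
$$M(\mathcal P)\le2p\,\delta^{-2-\log K}(2/\delta^2)^{5\log p}.$$
Since $\log(1/\delta)=O(\ell)$, the right side is at most $(pK)^{C\ell}$. ∎

### A.2. Proof of Theorem 4.4

The reduction follows the long-code approach of [4], restricted to a small family of subsets. We use three published results.

- **Label Cover** [1, 16]. Given a 3CNF formula of size $s$ and $\delta\in(0,1/2]$, one can construct the following in time $s^{O(\log(1/\delta))}$: a bipartite graph $(U,V,E)$ without isolated vertices, an integer $R\le\delta^{-O(1)}$, and maps $\pi_e:[R]\to[R]$ for $e\in E$. A labeling $\lambda:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\pi_e(\lambda_u)=\lambda_v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a $\delta$ fraction.
- **Nisan–Szegedy** [15]. Let $P:\{0,1\}^R\to\{0,1\}$ have real degree at most $d$, with $P(0)=0$. Then at most $2d^2$ pairwise disjoint sets $Z$ satisfy $P(\mathbf 1_Z)=1$.
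- **Huang** [13, proof of Theorem 1.1]. Every induced subgraph of the $k$-cube on more than half of its vertices has largest adjacency eigenvalue at least $\sqrt k$.

#### Step 1

Let $(\psi_x)_{x\in\{0,1\}^k}$ be the vectors of Example 1, and let $\chi_x=(-1)^{x_1+\dots+x_k}$.

**Lemma A.5.** *If signs $\sigma_x\in\{\pm1\}$ satisfy $\sum_x\sigma_x\chi_x\ne0$, then the linear map $\psi_x\mapsto\sigma_x\psi_x$ has norm $\nu\ge\max\{K^{\sqrt k},(K/2)^k\}$.*

*Proof.* Let $H$ be the adjacency matrix of the cube, and let $\Sigma=\operatorname{diag}(\sigma)$. Since $\psi_0^\top\psi_1=\tanh(\log K)$, the Gram matrix is a positive multiple of $K^H=\exp((\log K)H)$. Thus
$$\Sigma K^H\Sigma\preceq\nu^2K^H.\tag{A.5}$$
We have $H\mathbf 1=k\mathbf 1$, $H\chi=-k\chi$, and $|\mathbf 1^\top\Sigma\chi|\ge1$. Evaluating (A.5) at $\chi$ gives $K^k2^{-k}\le\nu^2K^{-k}2^k$. Hence $\nu\ge(K/2)^k$.

Let $H_\sigma$ be the adjacency matrix of the edges along which $\sigma$ changes sign. Then $\Sigma H\Sigma-H=-2H_\sigma$. Taking logarithms in (A.5) gives $-(\log K)H_\sigma\preceq(\log\nu)I$. Because the graph is bipartite, $\log\nu\ge\|H_\sigma\|\log K$.

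The product $\sigma_x\chi_x$ is constant on more than half of the vertices, and $\sigma$ changes sign along every edge between two such vertices. Huang's theorem gives $\|H_\sigma\|\ge\sqrt k$. ∎

#### Step 2

Take a Label Cover instance with $\delta=1/(4d^4)$. Give each $v\in V$ the usual order on $[R]$. Give each $u\in U$ one order for each incident edge $e$, chosen so that the fibers of $\pi_e$ are intervals.

A *point* is a pair $(z,Z)$, where $z$ is a vertex and $Z\subseteq[R]$ is a union of at most $2d$ intervals in one of the orders at $z$. A *box* consists of a vertex $z$ and $k$ disjoint nonempty intervals $I_1,\dots,I_k$ in one of its orders, where $d<k\le2d$. Its *corners* are the points $(z,\bigcup_{i:x_i=1}I_i)$ for $x\in\{0,1\}^k$.

Divide the points into *classes* by the equivalence relation generated by
$$(z,\emptyset)\sim(z',\emptyset),\qquad(z,[R])\sim(z',[R]),\qquad(v,Z)\sim(u,\pi_e^{-1}(Z)).$$
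Here $z,z'$ are any vertices, $e=(u,v)$ is any edge, and $|Z|\le d$. Let $\mathsf C_0$ be the class of the points $(z,\emptyset)$, and let $\mathsf C_1$ be the class of the points $(z,[R])$.

We attach unit vectors to the classes, using fresh coordinates at each stage.

1. For each box, take a copy of $(\psi_x)$ and attach $\psi_x$ to the class of corner $x$. For each point, attach one coordinate vector to its class. Let $N_0$ be the number of vectors so far.
2. Attach $N_0+1$ coordinate vectors to $\mathsf C_0$ and another $N_0+1$ to $\mathsf C_1$.
3. Add unattached coordinate vectors until the total is $N=m(2N_0+1)$.

Listed as rows in this order, with each cube in lexicographic order, these vectors form an invertible lower triangular matrix. Now replace the vectors $y_1,y_2,\dots$ of each class, taken in the same order, by
$$y_1,\quad y_1+K^{-d}y_2,\quad y_1+K^{-d}y_3,\quad\dots$$
This preserves triangularity and the span of each class. The resulting matrix is $A$. There are at most $|E|(2R)^{O(d)}$ points and boxes, and each box has at most $4^d$ corners. The size and time bounds follow.

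#### Step 3

Suppose $\lambda$ satisfies every edge. The value $\mathbf 1\{\lambda_z\in Z\}$ of a point $(z,Z)$ is then constant on classes. Send the classes of value $0$ to the first machine and those of value $1$ to the second. Each machine receives at most $2N_0+1$ rows. Fill all $m$ machines with the unattached rows.

On each box, the value is either constant or equal to one coordinate $x_i$. The matrix $S$ is therefore an orthogonal direct sum of identity matrices and of matrices with eigenvalues $1\pm\psi_0^\top\psi_1$. Hence $\kappa(\mathcal P)\le K^2$.

#### Step 4

Suppose a partition with blocks of size at most $N/m=2N_0+1$ violates (4.1). We show that the formula is satisfiable.

No class is split. Otherwise, some rows $y_1$ and $y_1+K^{-d}y_j$ lie in different blocks. A sign multiplier then maps their difference $K^{-d}y_j$ to $2y_1+K^{-d}y_j$, which has norm at least $1$. This gives $\kappa(\mathcal P)\ge M(\mathcal P)^2\ge K^{2d}$, a contradiction.

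By the size constraint, $\mathsf C_0$ and $\mathsf C_1$ lie in different blocks. Let $\phi_z(Z)=1$ if the class of $(z,Z)$ lies in the block of $\mathsf C_1$, and let $\phi_z(Z)=0$ otherwise. Then $\phi_z(\emptyset)=0$ and $\phi_z([R])=1$.

The multiplier that equals $1$ on this block and $-1$ on the others has norm at most $\sqrt{\kappa(\mathcal P)}$. It acts on the vectors of each box as in Lemma A.5. Since (4.1) fails and $k>d$, every box satisfies
$$\sum_{J\subseteq[k]}(-1)^{|J|}\,\phi_z\Big(\bigcup_{i\in J}I_i\Big)=0.\tag{A.6}$$

Call $Z$ a *witness* at $z$ if $|Z|\le d$ and $\phi_z(Z)=1$. Witnesses are nonempty. We need two facts about them.

*(a) If $Z$ is a union of at most $d$ intervals in an order at $z$ and $\phi_z(Z)=1$, then $Z$ contains a witness.*

If $|Z|>d$, cut $Z$ into exactly $d+1$ nonempty intervals. By (A.6), the union of some proper subfamily also has value $1$. This is a smaller union of at most $d$ intervals, and the claim follows by induction on $|Z|$.

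*(b) For each $u\in U$, some set $L_u$ of size at most $2d^3$ meets every witness at $u$.*

Let $P$ be the multilinear polynomial of degree at most $2d$ that agrees with $\phi_u$ on all sets of size at most $2d$. By Möbius inversion, (A.6) for singleton intervals says that its coefficients of degree greater than $d$ vanish. The multilinear form of $P^2-P$ then has degree at most $2d$ and vanishes on all sets of size at most $2d$. It is therefore zero, so $P$ is Boolean on the whole cube. By the Nisan–Szegedy theorem, a maximal family of disjoint witnesses has at most $2d^2$ members. Let $L_u$ be their union.

By (a) applied to $[R]$, each $v\in V$ has a witness $L_v$. For an edge $e=(u,v)$, the set $\pi_e^{-1}(L_v)$ is a union of at most $d$ intervals, and
$$\phi_u(\pi_e^{-1}(L_v))=\phi_v(L_v)=1.$$
By (a) this set contains a witness, and by (b) it meets $L_u$. Thus $\pi_e(L_u)\cap L_v\ne\emptyset$ for every edge.

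Choose each label $\lambda_z$ independently and uniformly from $L_z$. Every edge is satisfied with probability at least $1/(2d^4)>\delta$. Some labeling therefore satisfies more than a $\delta$ fraction of the edges, so the formula is satisfiable. ∎
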